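# How Far Can Advantage Amplification Go? Tight Bounds for Slowly Evolving Latent-State Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Action aggregation and switching costs have been proposed to protect reinforcement learning from belief-state error when Q-values evolve slowly. We determine, up to constant factors, how much protection they give. Let the representation be $\varepsilon$-sufficient, let Q-values change by at most $L\le1$ per step, and let $H$ be the effective horizon. Existing guarantees are vacuous once $u=\varepsilon H\ge1$. In that regime, the worst-case loss per step of Q-learning is $\min\{1,\varepsilon u^2\}$. No switching cost improves on the better of two trivial choices: zero, or a cost that forbids switching. Aggregation can do polynomially better, and when it helps, repeating each action about $u$ times is optimal. Neither mechanism is the best possible. The optimal loss for learners that use only one-step statistics is $\varepsilon+\min\{L,\varepsilon u\}$, and the representation always supports a stationary policy with loss $O(\varepsilon)$, whatever the horizon.

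## 1 Introduction

A recommender system that optimizes long-term value acts on an imperfect summary of each user's history. User satisfaction moves slowly, so one recommendation has little effect on value, and a small error in the summary can reverse the ranking of two actions. Mladenov et al. [2019] proposed *advantage amplification* as a remedy, in two forms: hold each action for $k$ steps, or charge a fictitious cost $T$ for changing it.

Their theorems concern optimal policies and advantages computed from exact beliefs. They do not determine the loss of the policy *learned from the approximate representation*. This matters because amplification changes the estimation error as well as the advantages.

We determine that loss in their model. The table gives worst-case losses per step for $L\le1$ and $u=\varepsilon H\ge1$. Each entry, capped at 1, is both an upper and a lower bound up to universal constants. For $u\le1$, all five are $\Theta(\varepsilon)$.

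| Method | Worst-case loss | Section |
|---|---|---|
| Event-level Q-learning | $\varepsilon u^2$ | 4.2 |
| Best switching cost | $\varepsilon u+\min\{HL,\ \varepsilon u^2\}$ | 4.3 |
| Best aggregation horizon $k\le H$ | $\varepsilon+\min\{uL,\ \varepsilon u^2\}$ | 4.2 |
| Best learner using one-step statistics | $\varepsilon+\min\{L,\ \varepsilon u\}$ | 4.4 |
| Best policy on the representation | $\varepsilon$ | 4.1 |

In these units, the bound that Mladenov et al. start from is $O(uH)$ [François-Lavet et al., 2019]. The best later bound we know for this setting is $O(u)$ [Subramanian et al., 2022; Seyedsalehi et al., 2023].

We first describe the failure behind the lower bounds (Sec. 2), then fix the model (Sec. 3) and state the results (Sec. 4). All proofs are in the appendix.

## 2 Waiting for a Promotion: An Illustrative Example

We borrow the actions *Choc* and *Kale* from Mladenov et al. In our example, Kale lowers immediate reward by $c$ and has no benefit. Each user has a permanent engagement level, so $L=0$. Users are sorted into overlapping tiers whose average engagement differs by about $\varepsilon$, and the representation records only the tier. A newcomer gets one chance, of probability about $\varepsilon$, to be promoted.

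Suppose that newcomers make up a constant fraction of the logs. A learner that treats the tier as a Markov state concludes that promotions arrive at rate $\varepsilon$ forever, and that each raises engagement by $\varepsilon$. It expects $u$ promotions within the horizon, together worth $\varepsilon u$ per step.

Now let the first promotion require Kale. The learner expects to wait for only a fraction $1/u$ of the horizon, so it accepts a price $c$ of order $\varepsilon u^2$. Most real users are never promoted and pay this price forever.

Aggregation replaces both factors of $u$ by $u/k$. Amplification also creates a new risk. It makes a region where the best action never changes more valuable than one where it alternates, so a false promise of reaching such a region can mislead the learner in the same way.

## 3 Problem Statement

Consider a finite POMDP with rewards in $[0,1]$, discount $\gamma$ and $H=1/(1-\gamma)\ge2$. A *history* $h=(z_0,a_0,z_1,\dots,z_t)$ is a sequence of observations and actions that has positive probability given its actions. Rewards are logged for training but need not be part of the observation. We write $r(h,a)$ for the expected reward, $Q^*$ and $V^*$ for the optimal values, and $A(h,a)=V^*(h)-Q^*(h,a)$.

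A *representation* assigns each history a label $\phi(h)$ in a finite set $\mathcal B$, with a recursive update $\phi(haz)=U(\phi(h),a,z)$. It is *$\varepsilon$-sufficient* if histories with the same label have latent-state posteriors within total variation distance $\varepsilon$. This agrees with the usual definition up to a factor of two. We take $0<\varepsilon\le1/4$ and put $u=\varepsilon H$.

The POMDP is *$L$-smooth* if, for every history $haz$ and every action $a'$,
$$|Q^*(haz,a')-Q^*(h,a')|\le L .$$
Mladenov et al. state this for $a'=a$ and use it for all $a'$ in their proofs. Our lower bounds hold under either reading. An *instance* is an $L$-smooth POMDP with an $\varepsilon$-sufficient representation.

A *controller* is any randomized rule that chooses actions from the labels and actions seen so far. Its *loss* per step is
$$\ell(\pi)=\frac1H\max_{z_0}\big(V^*(z_0)-V^\pi(z_0)\big).$$

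We study bias, so data are unlimited. They are described by *weights* $w(\cdot\mid x,a)$, a distribution on histories with label $x$. The *fitted MDP* $\hat{\mathcal M}_k$ has states $\mathcal B$ and discount $\gamma^k$. At $(x,a)$ it draws a history from $w(\cdot\mid x,a)$, holds $a$ for $k$ steps, and moves to the resulting label. Its reward $\hat r(x,a)$ is the expected discounted reward of those steps. This is the model that tabular Q-learning solves in the limit [Singh et al., 1994; Seyedsalehi et al., 2023].

The *aggregated learner* $\hat\pi_k$ is an optimal stationary deterministic policy of $\hat{\mathcal M}_k$. Event-level Q-learning is the case $k=1$. The *switching-cost learner* $\hat\pi^T$ is optimal in $\hat{\mathcal M}_1$ when each change of action costs $T$. This fictitious cost is not counted in its loss.

Our upper bounds hold for all weights. The lower bounds for these two learners use *uniform logs*: each (aggregated) action is chosen uniformly at random, and a history at decision time $t$ is weighted by $\gamma^t$ times its probability. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

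## 4 The Limits of Advantage Amplification

We first isolate the loss forced by the representation (Sec. 4.1). We then treat aggregation (Sec. 4.2), switching costs (Sec. 4.3) and arbitrary regularizers (Sec. 4.4).

### 4.1 The Unavoidable Impact of State Error

Two histories with the same label can differ in value by $u$, which suggests a loss of $u$ per step. Under smoothness, the horizon disappears from this loss.

**Theorem 1.** *Every instance has a policy $\pi:\mathcal B\to\mathcal A$ with $\ell(\pi)\le2\varepsilon+6\varepsilon L$. For every $L\in[0,H]$, there is an instance on which every controller has loss $\gtrsim\min\{1,\varepsilon(1+L)\}$.*

The policy acts optimally for the most valuable history with the current label. This optimistic value can drop by about $u$ in one step. However, from any time on, with probability at least $1-\varepsilon$ it *never* falls below a line of slope $-L$. Counting downcrossings then shows that the drops cost $O(\varepsilon L+\varepsilon^2)$ per step.

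Direct search over stationary policies, evaluated by rollouts, attains this bound in the limit. Any larger loss below is due to the way the data are collected and used.

### 4.2 Temporal Abstraction: The Best Aggregation Horizon

**Theorem 2.** *For every instance and every integer $1\le k\le H$,*
$$\ell(\hat\pi_k)\le\Big(1+\frac{2u}k\Big)\Big(4\varepsilon\big(1+2L+\tfrac uk\big)+2(k-1)L\Big).\tag{1}$$
*For every $L\le1$, there is a two-action instance with uniform logs on which (1), capped at 1, is tight up to a universal constant for all these $k$ at once.*

For the upper bound, we follow the fitted process with a true history and replace that history whenever the two disagree. The lower bound formalizes Sec. 2.

For $L\le1$, the right side of (1) has order $\varepsilon(1+u/k)^2+\mathbf 1[k\ge2]\,(k+u)L$. Minimizing over $k$ gives the following.

**Corollary 1.** *For $L\le1$, the worst-case loss of event-level Q-learning has order $\min\{1,\varepsilon(1+u)^2\}$. With the best $k\le H$, it has order*
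$$\min\{1,\ \varepsilon(1+u)^2,\ \varepsilon+uL\},$$
*attained at $k=1$ or at $k=\lceil u\rceil$.*

With exact beliefs, aggregation costs at most $2kL$ per step [Mladenov et al., 2019, Thm. 1]. With approximate beliefs, even $k=2$ can cost order $uL$, and raising $k$ to $u$ adds only a constant factor.

The proof of (1) needs less than smoothness. If $V^*$ changes by at most $L$ per step and $A$ by at most $\lambda$, it gives (1) with $(k-1)\lambda$ in place of $2(k-1)L$. For $L=O(1)$ and $\lambda=O(1/H)$, the choice $k=\lceil u\rceil$ therefore has the optimal loss $O(\varepsilon)$.

### 4.3 Temporal Regularization: Only the Extremes Matter

A switching cost lets the agent decide how long to repeat an action. In the worst case, this flexibility brings no benefit.

**Theorem 3.** *For every $L\le1$, there is a two-action instance with uniform logs on which, for all $T\ge0$,*
$$\ell(\hat\pi^T)\gtrsim\min\{1,\ \varepsilon(1+u)^2,\ \varepsilon(1+u)+HL\}.$$
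*On every instance with $L\le1$, $T=0$ has loss $\lesssim\varepsilon(1+u)^2$, and any $T>H$ has loss at most $2\varepsilon(1+u)+16HL$.*

A small cost does not deter the learner of Sec. 2. A large cost stops it from following real changes. At an intermediate cost, it pays forever for the prospect of avoiding future switches. One instance defeats every $T$, so tuning $T$ to the instance does not help.

### 4.4 General Regularization: The Best Use of One-Step Statistics

Mladenov et al. suggest soft-policy regularization as a further means of amplification. We bound all such methods together. A *one-step learner* is any randomized map from $(\hat{\mathcal M}_1,\varepsilon,L)$ to controllers. This covers entropy penalties, switching costs, altered discounts, pessimism, and gap-increasing operators [Bellemare et al., 2016] applied to $\hat{\mathcal M}_1$.

For a random variable $Y$ with quantile function $F_Y^{-1}$, the trimmed mean is $\operatorname{tm}(Y)=\frac1{1-2\varepsilon}\int_\varepsilon^{1-\varepsilon}F_Y^{-1}(p)\,dp$. The *trimmed learner* acts greedily in the equation
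$$W(x)=\max_a\big[\hat r(x,a)+\gamma\operatorname{tm}(W(x'))\big],\tag{2}$$
where $x'$ is the next label in $\hat{\mathcal M}_1$. The *myopic learner* maximizes $\hat r(x,a)$.

**Theorem 4.** *The trimmed learner has loss at most $2\varepsilon(1+4L)(1+2u)$, and the myopic learner at most $2\varepsilon+2L$. For $L\le1$, every one-step learner has loss $\gtrsim\varepsilon+\min\{L,\varepsilon u\}$ on some instance with some weights.*

Thus the better of these two learners is optimal among one-step learners. Trimming gains a factor $u$ over Q-learning without knowing $L$ or restricting the policy.

### 4.5 Illustration of the Rates

Take $\varepsilon=H^{-2/3}$ and $L=1/H$. Q-learning has constant worst-case loss under every switching cost, while aggregation with $k\approx H^{1/3}$ has loss $O(H^{-2/3})$. Mladenov et al. also found aggregation stronger in their experiments, and conjectured that it benefits from a better behavior policy. The separation here needs no such effect, since (1) holds for all weights.

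Now raise $L$ to $H^{-1/3}$. Aggregation has constant worst-case loss too. Trimming achieves $O(H^{-1/3})$, and the best policy on the representation achieves $O(H^{-2/3})$.

## 5 Related Work

The model and both amplification mechanisms are due to Mladenov et al. [2019], who take $\varepsilon$-sufficiency from François-Lavet et al. [2019]. For recursive representations, approximate information states give a loss per step of $O(\varepsilon(1+\operatorname{span}\hat V))$, where $\hat V$ is the fitted value function [Subramanian et al., 2022; Seyedsalehi et al., 2023]. Variants use a Lipschitz constant of $\hat V$. Smoothness of $Q^*$ along true trajectories does not transfer to $\hat V$, as Sec. 2 shows.

Van Roy [2006] showed that the weights used in state aggregation can change the loss by a horizon factor. Our waiting construction is in the spirit of his examples. Dong et al. [2019] use optimism to obtain a loss per step proportional to the variation of $Q^*$ within a label, which here can be $u$. Theorem 1 also uses optimism, but goes below that variation. Eberhard et al. [2026] learn optimal reactive policies by committing to an action until the label changes, under a structural condition different from smoothness.

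Metelli et al. [2020] and Kalyanakrishnan et al. [2021] bound the cost of action repetition. The latter also show that a shorter decision horizon can offset it. Li et al. [2025] prove tight bounds for chunked Q-learning when the error comes from a mismatch between open-loop and closed-loop data. The idea that repetition helps by reducing bootstrapping is therefore not ours. Our contribution is the tight dependence on state error and smoothness together.

Our couplings follow the simulation lemma [Kearns and Singh, 2002], and the downcrossing count follows Doob's classical argument. Trimmed means are standard in robust statistics [Lugosi and Mendelson, 2021], and robust means have been used in Q-learning with corrupted feedback [Maity and Mitra, 2026].

## 6 Concluding Remarks

In slow environments, an approximate belief state supports a policy whose loss is independent of the horizon, but bootstrapping can fail to find it. Aggregation repairs part of this failure. Intermediate switching costs add nothing to the worst-case guarantee.

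Three questions remain. (i) Several hard instances use unobserved rewards, and observations that are possible after only some histories with a given label. The rates may improve if these features are excluded. (ii) The lower bound in Theorem 4 uses many actions and logs of length one. We do not know whether it holds with two actions and uniform logs. (iii) We have not studied the sample cost of attaining Theorem 1.

## A Technical Results

For integers $t\ge0$ we have $1-\gamma^t\le t/H$. If also $t\le H$, then $\gamma^t\ge1/4$ and $1-\gamma^t\ge t/(2H)$. We use the identity $V^*-V^\pi=\sum_t\gamma^t\,\mathbb E A(h_t,a_t)$ [Kakade and Langford, 2002]. For bounded sequences we also use
$$\sum_{t\ge0}\gamma^ty_t=\sum_{n\ge1}(1-\gamma)\gamma^{n-1}\sum_{t<n}y_t,\tag{3}$$
in which the weights on $n$ form a distribution with mean $H$. Smoothness implies that $V^*$ changes by at most $L$ per step, and $A(\cdot,a)$ by at most $2L$.

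**Lemma 1 (Coupling).** *Let $\phi(h)=\phi(g)$, and continue both histories with a common strategy. The continuations can be coupled so that, with probability at least $1-\varepsilon$, their actions, observations, rewards and labels agree forever. In particular, $|r(h,a)-r(g,a)|\le\varepsilon$ and $|V^*(h)-V^*(g)|\le u$.*

*Proof.* Couple the latent states maximally and use the same randomness afterwards. The labels agree because they are updated by $U$. For the last claim, use the optimal continuation strategy of each history in turn. ∎

### A.1 Analysis of the Best Policy

**Proof of Theorem 1, upper bound.** Fix $\delta>0$ and put $L'=L+\delta$. For each realizable label $x$, choose a history $g_x$ with that label whose value $W(x)=V^*(g_x)$ is within $\delta$ of the supremum over such histories. Let $\pi(x)$ be optimal at $g_x$. Run $\pi$ from $h_0$, and define
$$x_t=\phi(h_t),\qquad N_t=W(x_t)+L't,\qquad d_t=(N_t-N_{t+1})^+ .$$

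Apply Lemma 1 to $h_t$ and $g_{x_t}$. With probability at least $1-\varepsilon$, for every $s>t$ the realized continuation extends $g_{x_t}$ to a history with label $x_s$. That history has value at least $W(x_t)-L(s-t)$ and at most $W(x_s)+\delta$. Hence
$$\Pr(N_s\ge N_t\text{ for all }s\ge t\mid h_t)\ge1-\varepsilon.\tag{4}$$

For a level $y$, let $C_y$ count the times $t$ with $N_t\ge y>N_{t+1}$. Apply (4) at the first time that $N_t\ge y$, and at the first such time after each downcrossing. This gives $\Pr(C_y\ge j)\le\varepsilon^j$, so $\mathbb EC_y\le2\varepsilon$.

By smoothness and Lemma 1, $N_0,\dots,N_n$ lie in the interval $[V^*(h_0)-\delta,\ V^*(h_0)+u+2L'n]$. The sum $\sum_{t<n}d_t$ is at most the integral of $C_y$ over this interval. By (3),
$$\sum_t\gamma^t\,\mathbb Ed_t\le2\varepsilon(u+\delta+2L'H).\tag{5}$$

Now fix $t$, and write $x=x_t$ and $a=\pi(x)$. Let $F(z)$ be $W(U(x,a,z))$ clipped to $[W(x)-L',W(x)+L']$. It has three properties.

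- If $g_xaz$ is a history, then $V^*(g_xaz)\le\min\{W(U(x,a,z))+\delta,\ W(x)+L\}\le F(z)+\delta$.
- The means of $F$ after $(g_x,a)$ and after $(h_t,a)$ differ by at most $2\varepsilon L'$.
- $F(z_{t+1})\le W(x_{t+1})+d_t$.

The Bellman equation at $g_x$ therefore gives
$$W(x_t)\le r(h_t,a)+\gamma\,\mathbb E[W(x_{t+1})+d_t\mid h_t]+\varepsilon+2\varepsilon L'+\delta .$$
Summing with discounts and using (5),
$$V^*(h_0)-V^\pi(h_0)\le\delta+H(\varepsilon+2\varepsilon L'+\delta)+2\varepsilon(u+\delta+2L'H).$$
There are finitely many maps $\mathcal B\to\mathcal A$, so one of them satisfies this along a sequence $\delta\to0$. Its loss is at most $\varepsilon+2\varepsilon^2+6\varepsilon L$. ∎

**Proof of Theorem 1, lower bound.** In the *coin instance*, a permanent hidden bit equals $z_0\in\{0,1\}$ with probability $(1+\varepsilon)/2$. The reward is 1 if the action equals the bit, and 0 otherwise. There is one label and no further information. This instance is 0-smooth. A controller's losses at the two values of $z_0$ sum to $\varepsilon$, so $\ell\ge\varepsilon/2$. This settles $L\le1$.

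For $1\le L\le H$, put $n=\lfloor L\rfloor$. A normal step pays 1. Its observation names one of the two actions uniformly at random, and that action is secretly unsafe with probability $\varepsilon$, independently at each step. An unsafe action starts an observed countdown of $n$ steps with reward 0, after which normal steps resume. The label is the countdown alone, and it is $\varepsilon$-sufficient.

Avoiding the named action earns $H$. All Q-values lie in $[H-n,H]$, so the instance is $L$-smooth. A controller starts a countdown with probability $\varepsilon/2$ at each normal step. Solving the one-step recursion, its loss averaged over $z_0$ is $y/(1+y)$, where $y=\gamma H(1-\gamma^n)\varepsilon/2\ge\varepsilon n/8$. ∎

### A.2 Analysis of Action Aggregation

Put $\beta=\gamma^k$. We define a *shadow MDP* on histories. At $(h,a)$, draw $g\sim w(\cdot\mid\phi(h),a)$. Hold $a$ for $k$ steps from both $h$ and $g$, coupled by Lemma 1, to obtain $h'$ and $g'$. The next state $h^\sharp$ is $h'$ if the coupling succeeds and $g'$ otherwise. The reward is $\hat r(\phi(h),a)$, and the discount is $\beta$.

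In both cases $\phi(h^\sharp)=\phi(g')$, so the labels evolve exactly as in $\hat{\mathcal M}_k$. Hence $\hat\pi_k\circ\phi$ is optimal in the shadow MDP.

**Proof of Theorem 2, upper bound.** Let $r_k(h,a)$ be the true expected discounted reward from holding $a$ for $k$ steps, and put
$$D(h,a)=V^*(h)-r_k(h,a)-\beta\,\mathbb EV^*(h')=\sum_{i<k}\gamma^i\,\mathbb EA(h_i,a)\ge0 .$$
If $a$ is optimal at $h$, then $D(h,a)\le\sum_{i<k}2Li=Lk(k-1)$.

We have $|\hat r-r_k|\le\varepsilon k$ and $|V^*(g')-V^*(h')|\le2kL+u$. The coupling fails with probability at most $\varepsilon$, so
$$\big|V^*(h)-\hat r(\phi(h),a)-\beta\,\mathbb EV^*(h^\sharp)-D(h,a)\big|\le e:=\varepsilon(k+2kL+u).$$
For any policy in the shadow MDP, its value plus its expected discounted sum of $D$ is therefore within $e/(1-\beta)$ of $V^*$. Let $J(h)$ be that sum of $D$ for $\hat\pi_k$. Compare $\hat\pi_k$ with the shadow policy that picks a truly optimal action at each history. This gives, for all $h$,
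$$0\le J(h)\le\bar J:=\frac{2e+Lk(k-1)}{1-\beta}.$$

For $a=\hat\pi_k(\phi(h))$,
$$J(h)=D(h,a)+\beta\,\mathbb EJ(h^\sharp)\ge D(h,a)+\beta\,\mathbb EJ(h')-\varepsilon\bar J .$$
Iterating along the true process gives $V^*-V^{\hat\pi_k}\le\bar J\,(1+\varepsilon/(1-\beta))$. Since $1-\beta\ge k/(2H)$, (1) follows. ∎

**Hard instances.** Fix $k$ and put $m=u/(6k)$. The following constructions have an observed *position*, which is also the label.

Some positions are *rooms*. In a room, one action is the *waiting action* and keeps the position. The other action leaves for an exit. A hidden timer starts at $k$ with probability $\varepsilon/2$, starts at 0 otherwise, and counts down to 0. If it passes from 1 to 0 while the agent waits in a room, the agent is *promoted* to a designated position.

All other moves are deterministic. A room can be entered only by promotion, and from at most one other room. Every room is a starting position, and all starts are equally likely. There may also be a permanent hidden bit $b$, independent of the timer. It affects only rewards, and its mean depends on the start.

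Below, "the learner" is $\hat\pi_k$ with $\tau=0$ or, when $k=1$, $\hat\pi^T$ with $\tau=T/H$. Fitted values and costs are divided by $H$ and include any switching cost.

**Lemma 2 (Rooms).**

*(a) The representation is $\varepsilon$-sufficient if starts that can reach a common position have means of $b$ within $\varepsilon/2$ of each other.*

*(b) In the MDP fitted to uniform logs, waiting through $j$ successive rooms takes a time $t_j$ with $\mathbb E\gamma^{t_j}\ge1-j/m$.*

*(c) Suppose that, in some room, a policy that starts by waiting has higher fitted value than every policy that starts by leaving. If the waiting action has $A=c$ there, then the learner has loss at least $c/2$.*

*Proof.* (a) Given a history, the timer and the bit are independent. The timer is 0 with probability at least $1-\varepsilon/2$, and the bit keeps the distribution it had at the start. Each contributes at most $\varepsilon/2$ to the distance.

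(b) Give each start weight 1. The logging policy leaves a room with probability $1/2$ at each decision. Sessions that start in a room thus contribute weight at most 2 to it, and promoted sessions contribute at most $\varepsilon$. So time 0 carries at least a third of the room's weight, and the fitted promotion probability is at least $\varepsilon/6$ per decision. Hence $\mathbb Et_j\le6jk/\varepsilon$. Now use $1-\gamma^t\le t/H$.

(c) The learner waits at time 0. It keeps waiting while the label is unchanged, since a switching cost only penalizes leaving. With probability $1-\varepsilon/2$, it is never promoted. ∎

**Lemma 3 (Ladders).** *Let $m\ge4$ and $G=\min\{1,\varepsilon m\}/48$. There are two 0-smooth instances, independent of $\tau$, such that:*

*(a) on the first, the learner has loss $\gtrsim\min\{1,\varepsilon m^2\}$ whenever $\tau\le G/2$;*

*(b) on the second, it has loss at least $G/4$ for every $\tau$.*

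*Proof.* Let $n=\lfloor\min\{m/2,2/\varepsilon\}\rfloor\ge2$. The rooms are $x_0,\dots,x_{n-1}$. Room $x_j$ promotes to $x_{j+1}$ and has its own absorbing exit. Position $x_n$ is absorbing. A start at $x_j$ has $\mathbb Eb=j\varepsilon/2$. At most one promotion occurs, so Lemma 2(a) applies.

The reward is $(1+b)/2-c\,\mathbf 1[\text{Kale}]$, with $c\le1/2$. Both Q-values are constant along every history, and Kale has $A=c$. The waiting action at $x_0$ is Kale.

Leaving $x_0$ has fitted value at most $1/2$. For $j\ge1$, the fitted reward per step at $x_j$, before costs, is at least $1/2+(j-1)\varepsilon/4$. Waiting through all rooms therefore has fitted value, before costs, at least
$$\frac12+\frac\varepsilon4\sum_{j=2}^n\mathbb E\gamma^{t_j}\ \ge\ \frac12+\frac{\varepsilon(n-1)}8\ \ge\ \frac12+G .$$
The last step uses $\lfloor y\rfloor-1\ge y/3$ for $y\ge2$.

For (a), make Choc the waiting action in all later rooms, and take $c=\min\{1/2,mG/3\}$. Playing Kale until $t_1$ and Choc afterwards costs at most $c/m+\tau<G$. For (b), make Kale the waiting action everywhere, and take $c=G/2$. Playing Kale forever costs $c<G$. Lemma 2(c) gives both claims. ∎

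The remaining instances have no hidden bit, and we use them only when $L>0$. Each position has a *tilt* $\xi\in[-1,1]$. Kale pays $1-\xi^+$ and Choc pays $1-(-\xi)^+$. We call the shortfall from 1 a cost. Here $V^*\equiv H$, so the instance is $L$-smooth if the tilt changes by at most $L$ per step.

Fix an integer $2\le P\le H$, and put $\lambda=\min\{L,1/P\}$ and $\alpha=\lambda P/9$. A *storm* is a cycle of $2P$ positions, traversed from its first position regardless of the actions. Its first *sweep* has tilts $\lambda\big(\frac{P-1}2-i\big)$ for $0\le i<P$. Its second sweep has the same tilts in reverse order.

A *shelter* with price $c\le\min\{1,LH/2\}$ has one room, with tilt $c$ and waiting action Kale. Promotion leads to an absorbing position with tilt $c$. Leaving starts a path that reaches the first position of a storm after $P\lfloor H/P\rfloor\in[H/2,H]$ steps. The tilt is interpolated linearly along this path. Both endpoint tilts lie in $[0,LH/2]$, so the shelter is $L$-smooth.

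**Lemma 4 (Storms and shelters).**

*(a) A sweep with a constant action has undiscounted cost at least $\alpha P$.*

*(b) If every sweep has undiscounted cost at least $sP$, then the storm costs at least $s/4$, and leaving the shelter costs at least $s/16$.*

*(c) Waiting in the shelter and then playing Choc has fitted cost at most $c/m+\tau$.*

*Proof.* (a) The tilts of either sign have absolute values summing to $\lambda\lfloor P^2/4\rfloor/2\ge\lambda P^2/9$.

(b) The storm costs at least $(1-\gamma)\sum_{i\ge1}\gamma^{iP}sP\ge\gamma^Ps\ge s/4$. The path discounts this by a factor of at least $1/4$.

(c) Waiting costs $c(1-\mathbb E\gamma^{t_1})\le c/m$, and there is one switch. ∎

We combine instances by disjoint union, with disjoint labels. The fitted MDP then splits into its components, and the loss is the maximum of their losses.

**Proof of Theorem 2, lower bound.** By taking a union over $k$, it suffices to treat one $k$ and each term separately.

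The term $\min\{1,\varepsilon(1+u/k)^2\}$ comes from Lemma 3(a) if $m\ge4$, and from the coin instance otherwise.

For $k\ge2$, take $P=k$, so that sweeps coincide with blocks of repeated actions. The storm gives loss at least $\alpha/4\gtrsim\min\{1,kL\}$. If $m<4$, then $u<24k$, so this also accounts for the term $uL$.

If $m\ge4$, add a shelter with $c=\min\{1,LH/2,m\alpha/32\}$. Waiting has fitted cost at most $\alpha/32$, while leaving costs at least $\alpha/16$. By Lemma 2(c), the loss is at least $c/2$. Since $m\alpha=\min\{m,uL/6\}/9$ and $H\ge u$, we have $c\gtrsim\min\{1,uL\}$. ∎

### A.3 Analysis of Switching Cost

**Proof of Theorem 3, upper bounds.** The case $T=0$ is (1) with $k=1$. If $T>H$, the learner never switches, and it chooses the constant action with the highest fitted value.

The Bellman equation gives $|r(h,a)-Q^*(h,a)+\gamma V^*(h)|\le L$. Hence $r(\cdot,a)$ changes by at most $4L$ in a true step. In a shadow step it changes by at most $4L$, plus $\varepsilon$ if the coupling fails. Its expected absolute change is therefore at most $4L+\varepsilon^2$.

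Divide all values by $H$. The fitted value of always playing $a$ is within $\varepsilon+(4L+\varepsilon^2)H$ of $r(z_0,a)$. Its true value is within $4LH$ of $r(z_0,a)$. The optimal value is at most $\max_ar(z_0,a)+4LH$. The loss is thus at most
$$2\big(\varepsilon+(4L+\varepsilon^2)H\big)+8LH=2\varepsilon(1+u)+16HL .\qquad∎$$

**Proof of Theorem 3, lower bound.** If $u<24$, use the coin instance. Otherwise $m=u/6\ge4$ and $H\ge96$. Lemma 3(b) gives loss $\gtrsim\min\{1,\varepsilon u\}$ for every $T$. It remains to obtain loss $\gtrsim\min\{1,HL,\varepsilon u^2\}$.

Take $P=\lfloor H/40\rfloor\ge2$, so that $\alpha\gtrsim\min\{1,HL\}$ and $T\ge40\tau P$. We use three further components, none of which depends on $T$.

*Case $\tau\le G/2$.* Apply Lemma 3(a).

*Case $G/2<\tau\le\alpha/40$.* Use the shelter with $c=\min\{1,LH/2,mG/2\}$. Each sweep either contains a switch or has a constant action, so it costs at least $\min\{T,\alpha P\}\ge40\tau P$. By Lemma 4, leaving costs at least $5\tau/2$, while waiting has fitted cost at most $G/2+\tau<2\tau$. The loss is at least $c/2\gtrsim\min\{1,HL,\varepsilon u^2\}$.

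*Case $\tau>\alpha/40$.* Use the storm with all tilts divided by 180. Its fitted MDP is exact, and all tilts have absolute value at most $\alpha/40$. From any position, one switch costs more than keeping the current action forever. The learner never switches, and Lemma 4, rescaled, gives loss at least $\alpha/720$. ∎

### A.4 Analysis of One-Step Learners

**Lemma 5 (Trimming).** *Suppose that $|Y-Y'|\le\Delta$ with probability at least $1-\varepsilon$, and that $Y'$ lies in an interval of length $s$. Then $|\operatorname{tm}(Y)-\mathbb EY'|\le\Delta+2\varepsilon s$.*

*Proof.* We have $F_Y^{-1}(p)\ge F_{Y'}^{-1}(p-\varepsilon)-\Delta$. So $\operatorname{tm}(Y)+\Delta$ is at least the average of $F_{Y'}^{-1}$ on $(0,1-2\varepsilon)$, which is at least $\mathbb EY'-2\varepsilon s$. The other direction is symmetric. ∎

**Proof of Theorem 4, upper bounds.** The trimmed mean is monotone and commutes with adding constants. So the right side of (2) is a $\gamma$-contraction, with a unique fixed point $W$. Let $\Delta=\sup_h|W(\phi(h))-V^*(h)|$, and couple $h'$ and $g'$ as in Sec. A.2 with $k=1$.

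Apply Lemma 5 with $Y=W(\phi(g'))$, $Y'=V^*(h')$ and $s=2L$. Comparing (2) with the Bellman equation gives $\Delta\le\varepsilon+\gamma(\Delta+4\varepsilon L)$. Hence $\Delta\le u(1+4L)$.

Apply the lemma again with $Y'=W(\phi(h'))$. This variable equals $Y$ when the coupling succeeds, and lies in an interval of length $2(L+\Delta)$. For the greedy action $a$,
$$W(\phi(h))\le r(h,a)+\gamma\,\mathbb EW(\phi(h'))+\varepsilon+4\varepsilon(L+\Delta).$$
Summing along the true process gives
$$\ell\le\Delta/H+\varepsilon+4\varepsilon(L+\Delta)\le2\varepsilon(1+4L)(1+2u).$$

The myopic action has reward within $2\varepsilon$ of the best. Any two successors of a history have values within $2L$. So that action has $A\le2\varepsilon+2L$ at every step. ∎

**Proof of Theorem 4, lower bound.** The coin instance gives $\varepsilon/2$, so assume $u\ge2$ and $L>0$. Put
$$c=\min\{L,\varepsilon u\}/16,\qquad n=\lceil1/\varepsilon\rceil\le2/\varepsilon\le H,\qquad K=\lceil4H/c\rceil .$$

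Define an MDP $\mathcal M_0$ with a root, $K$ corridors of depth $n$, and $K$ actions. At the root, action $j$ moves forward into corridor $j$. At depths $1,\dots,n-1$, action 1 moves back one step and all other actions move forward. At depth $n$, the agent returns to the root with probability $1/n$ and otherwise stays. Forward moves pay $1/2-c$, and all other steps pay $1/2$.

Let $v_i=c\sum_{l=1}^i\gamma^{-l}$ and $\kappa=v_n/H$. Then
$$\gamma v_{i+1}=v_i+c,\qquad v_{i+1}-v_i\le4c\quad(i<n),\qquad \kappa\le4cn/H\le\min\{4c,\varepsilon/2\}.$$
The instance $\mathcal M_j$ differs from $\mathcal M_0$ only at the end of corridor $j$.

- A user who *walks in* stays forever. Her reward is $(1+b)/2$, for a hidden bit $b$ of mean $2\kappa$.
- A user who *starts* there earns $1/2$ while she remains. A hidden timer returns her to the root at the first step with probability $1/n$. Otherwise she stays forever.

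Positions are observed and serve as labels. At this corridor end, every posterior puts mass at least $1-\varepsilon$ on the state with no timer and $b=0$. Elsewhere nothing is hidden. So the representation is $\varepsilon$-sufficient.

The Bellman equation of $\mathcal M_j$ is solved as follows. At depth $i$ of corridor $j$, $V^*=H/2+v_i$, except for users who started at its end and have not left. For those users, and at all other positions, $V^*=H/2$. Thus $V^*$ changes by at most $4c$ per step. Every value of $A$ is 0, $c$, or $v_i-\gamma v_{i-1}\le4c+\kappa\le8c$. The instance is therefore $12c$-smooth, and $12c\le L$.

Let the logs consist of single steps from a uniformly random starting position. The fitted MDP is then $\mathcal M_0$ for every $j$. So the learner outputs the same randomized controller for every $j$.

Run this controller in $\mathcal M_0$ from the root, and let $i_t$ be its depth. For forward moves, backward moves and steps at a corridor end alike,
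$$\mathbb E\big[c\,\mathbf 1[\text{forward}]-\tfrac c2(i_{t+1}-i_t)\,\big|\,\text{past},a_t\big]=\tfrac c2 .$$
Since $i_t\ge0=i_0$, forward moves cost at least $tc/2$ in expectation over the first $t$ steps. By (3), the controller's value is at most $H(1-c)/2$.

Let $\sigma_j$ be the first time it reaches the end of corridor $j$. The finite $\sigma_j$ are distinct, so $\sum_j\gamma^{\sigma_j}\le H$. Some $j$ therefore has $\mathbb E\gamma^{\sigma_j}\le H/K\le c/4$. From the root, $\mathcal M_j$ and $\mathcal M_0$ agree until $\sigma_j$. The controller's value in $\mathcal M_j$ is thus at most $H(1/2-c/4)$, while $V^*=H/2$. Its loss is at least $c/4=\min\{L,\varepsilon u\}/64$. ∎
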